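\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uw}{\underline{w}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Spectral Threshold for Distributed Non-Bayesian Learning of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games with an unknown parameter in which agents average their log-beliefs over a network and play best responses. The known guarantee for this rule requires the parameter to be identifiable at every strategy profile. We assume identifiability only at the true Nash equilibrium, so that self-confirming traps may exist, and show that the network then determines whether agents escape them. Let $p(t)$ be the average $t$-step return probability of the weight matrix. For locally interacting games with contractive best responses, independent initial beliefs and a constant step size, we prove that $p(t)\ge e^{-o(\sqrt t)}$ implies convergence to the true parameter and the true equilibrium, with a failure probability exponentially small in the number of agents. This covers all planar networks, all networks of polynomial growth, and rings with random shortcuts. The condition is optimal: the bound $p(t)\ge e^{-c\sqrt t}$ is insufficient for every $c>0$. On networks with a uniform spectral gap, there is a game in which learning fails with probability tending to one.
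\end{abstract}

\section{Introduction}
Firms that do not know the demand and drivers who do not know the road conditions have to learn their environment from the costs they incur. What they learn depends on what they do. A firm that expects a market to be unprofitable stays out and receives no evidence to the contrary. Outcomes of this kind are called self-confirming \cite{FL}, and they are a basic obstacle to learning a Nash equilibrium. They arise even for a single Bayesian decision maker with a correct model \cite{KKY}.

Log-linear pooling is a standard model of how a network of agents forms beliefs \cite{LJS,NOU,MTJ}. Each agent applies Bayes' rule to its own signal and then takes a geometric average with its neighbors. Huang, Lei and Hong \cite{HLH} coupled a tempered version of this rule with best-response dynamics and obtained convergence to the true equilibrium. They assume that each false parameter is distinguished from the true one \emph{at every strategy profile}, and the later work \cite{YLWH} on distributed optimization keeps this hypothesis. It rules out self-confirming outcomes from the start. For a centrally updated Bayesian belief, Wu, Amin and Ozdaglar \cite[Proposition 1]{WAO} show that global convergence does require every fixed point to have complete information. This leaves the question of whether distributed agents can reach the true equilibrium when traps are present, and on which networks.

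With exogenous signals, every connected network learns, and a larger spectral gap improves the known bounds \cite{SRJ,NOU}. Other models suggest that connectivity can be harmful when signals are endogenous. Zollman \cite{Z} observed this in simulations, and Board and Meyer-ter-Vehn \cite{BM} derived it from free riding. The closest positive result is that of Bala and Goyal \cite{BG}, who show that dispersed priors let an infinite society with bounded neighborhoods find the best action. Their agents observe outcomes and do not pool beliefs, so only data can discourage an optimist. Under pooling, pessimistic neighbors can do so without any data, and bounded neighborhoods no longer suffice. The idea that a cohesive group can shelter a new behavior comes from the study of coordination games \cite{E,MS,Y}; see also \cite{HRT}.

In this paper, we answer the question in terms of the average return probability $p(t)=\frac1N\tr W^t$ of the weight matrix $W$. The agents remain myopic and never experiment deliberately. The contributions are the following.
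\begin{itemize}
\item For games with local interactions and contractive best responses, we prove that identifiability at the true equilibrium suffices when $p(t)\ge e^{-o(\sqrt t)}$ (Theorem \ref{thm:main}). No homogeneity or degree bound is imposed on the communication network.
\item We prove that this is the weakest lower bound on $p$ that guarantees learning (Theorem \ref{thm:sharp}). Learning can fail on every family of networks with a uniform spectral gap (Theorem \ref{thm:gap}). With square-summable step sizes, it can fail even if $p$ decays polynomially (Theorem \ref{thm:fail}).
\item We show that slow decay of $p$ produces groups of agents that keep generating evidence despite noise and outside pessimism. Such a group is exponentially unlikely to start with favorable beliefs, but its lifetime is exponentially long with a larger exponent. The proof uses a Lyapunov functional with memory and needs no monotonicity of the game.
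\end{itemize}

\noindent{\bf Notations}. We write $\one_S$ for the indicator vector of a set $S$ of agents, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Scalar functions and inequalities are applied to vectors entrywise, and $v_+=\max\{v,0\}$. For a matrix $P$, let $P(i,S)=\sum_{j\in S}P(i,j)$. We abbreviate $[S,S']_k=\one_S^\top W^k\one_{S'}$. The set of probability distributions on $\Theta$ is $\Delta(\Theta)$.

\section{Problem Formulation}
The agents $\mathcal N=\{1,\dots,N\}$ play a game repeatedly. Agent $i$ chooses $x_i$ from a compact convex set $\mathcal X_i$ and has mean cost $u_i(x,\theta)$, where $\theta$ lies in a set $\Theta$ of $M$ elements. The true parameter is $\theta^*$, and $x^*$ is a Nash equilibrium of the game with costs $u_i(\cdot,\theta^*)$. The realized cost $y_i$ has density $f_i(\cdot|x,\theta)$, and the set on which this density is positive does not depend on $\theta$. Given the past, the costs of different agents are drawn independently under $\theta^*$. For a belief $\mu$, let $\BR_i(x_{-i},\mu)$ be a measurable choice of minimizer of $\sum_\theta\mu(\theta)u_i(\cdot,x_{-i},\theta)$ over $\mathcal X_i$.

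Agents communicate with weights $W=[w_{ij}]$.
\begin{assumption}\label{a:net}
$W$ is symmetric, stochastic and irreducible, and $w_{ii}\ge1/2$ for all $i$.
\end{assumption}
The eigenvalues of $W$ therefore lie in $[0,1]$, and $W^t\to\one\one^\top/N$. All networks in this paper satisfy Assumption \ref{a:net}. Fix $\uw\in(0,1/2]$, and let $B(i,m)$ be the set of agents reachable from $i$ along at most $m$ links of weight at least $\uw$. Then
\begin{equation}\label{eq:ball}
W^m(i,j)\ge\uw^m\quad\text{for } j\in B(i,m),\qquad\text{and hence}\qquad |B(i,m)|\le\uw^{-m}.
\end{equation}
Strategic interaction takes place along these strong links. There may be any number of weaker links.
\begin{assumption}\label{a:br}
There are $\rho\in[0,1)$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that, for all $i$, $x$ and $\mu$,
\[\|\BR_i(x_{-i},\mu)-x_i^*\|\le\rho\max_{j\in B(i,1)}\|x_j-x_j^*\|+\omega(1-\mu(\theta^*)).\]
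\end{assumption}
This is a contraction condition on the true game, together with continuity in the belief. Games with other beliefs may have many equilibria.

We measure information by the Bhattacharyya distance
\[\mathsf d_i(x,\theta)=-\log\int\sqrt{f_i(y|x,\theta^*)f_i(y|x,\theta)}\,dy,\]
which is positive exactly when the corresponding Kullback--Leibler divergence is positive.
\begin{assumption}\label{a:id}
There are $\kappa,\varepsilon>0$ and an integer $r\ge0$ with the following property. For each $i$ and each $\theta\ne\theta^*$, some $j\in B(i,r)$ satisfies $\mathsf d_j(x,\theta)\ge\kappa$ whenever $\max_{l\in B(j,1)}\|x_l-x_l^*\|\le\varepsilon$.
\end{assumption}
Assumption \ref{a:id} is collective identifiability at the single profile $x^*$, stated uniformly over the network. The radius $\varepsilon$ may be arbitrarily small, and no agent needs to identify $\theta^*$ alone.
\begin{assumption}\label{a:prior}
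The initial beliefs $\mu_i^{(0)}$ are independent with a common law $\nu$ on the interior of $\Delta(\Theta)$. Every neighborhood of the point mass at $\theta^*$ has positive $\nu$-measure, and $Q:=\E[\mu_i^{(0)}(\theta^*)^{-1/2}]<\infty$.
\end{assumption}
The uniform law on $\Delta(\Theta)$ qualifies, whichever parameter is true. So do laws under which almost all agents are nearly certain of a false parameter.

\begin{example}\label{ex}
Consider firms with outputs $x_i\in[0,1]$, a demand level $\theta\in\Theta\subset\mathbb R$ with $\theta^*=1$, standard Gaussian noise, and
\[u_i(x,\theta)=\tfrac12x_i^2-x_i\Big(\theta-\sum_{j\in B(i,1)\setminus\{i\}}g_{ij}x_j\Big),\qquad \sum_j|g_{ij}|\le\rho<1.\]
Here $x_i^*\ge1-\rho$ and $\mathsf d_i(x,\theta)=x_i^2(\theta-1)^2/8$, so Assumptions \ref{a:br} and \ref{a:id} hold. The profile $x=0$ reveals nothing, and it is self-confirming for every belief with nonpositive mean.
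\end{example}

A \emph{constant} may depend on $M,\uw,\rho,\omega,\kappa,\varepsilon,r,\nu$, the step size, and a bound on the diameters of the sets $\mathcal X_i$. It does not otherwise depend on the game, on $N$ or on $W$.

\section{Algorithm Design}
We analyze the update equations introduced in \cite{HLH}.
\begin{algo}[Log-linear pooling with best responses]\label{alg}
Take step sizes $\alpha^{(t)}\in(0,1]$ with $\sum_t\alpha^{(t)}=\infty$, any fixed profile $x^{(0)}$, and initial beliefs as in Assumption \ref{a:prior}. In round $t\ge0$, agent $i$ observes $x^{(t)}$ and its cost $y_i^{(t)}$, and computes
\begin{align*}
b_i^{(t)}(\theta)&\propto f_i(y_i^{(t)}|x^{(t)},\theta)^{\alpha^{(t)}}\mu_i^{(t)}(\theta),\\
\mu_i^{(t+1)}(\theta)&\propto\prod_j b_j^{(t)}(\theta)^{w_{ij}},\\
x_i^{(t+1)}&=(1-\alpha^{(t)})x_i^{(t)}+\alpha^{(t)}\BR_i(x_{-i}^{(t)},\mu_i^{(t+1)}).
\end{align*}
\end{algo}
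We say that \emph{learning succeeds} if $x^{(t)}\to x^*$ and $\mu_i^{(t)}(\theta^*)\to1$ for all $i$. A sequence of networks $(W_N)$ with $N\to\infty$ \emph{supports learning} if the probability of success tends to one for every sequence of games that satisfy Assumptions \ref{a:br}--\ref{a:prior} with common constants. We write
\[p(t)=\frac1N\tr W^t,\qquad p_\infty(t)=\liminf_{N\to\infty}\frac1N\tr W_N^t.\]

\begin{remark}
In \cite{HLH}, all agents start from the same uniform belief and the step sizes are square-summable. Our positive result uses dispersed beliefs and a constant step size, with $\alpha^{(t)}\equiv1$ giving the usual log-linear rule. Both changes are needed. In Example \ref{ex}, a common pessimistic belief and $x^{(0)}=0$ freeze the process on every network. Square-summable step sizes are treated in Theorem \ref{thm:fail}.
\end{remark}

\section{Main Results}
We first show that an amount of evidence proportional to $N$ is enough for learning. We then construct groups of agents that supply it, and finally prove that the condition on the network is optimal. In Sections \ref{s:noise}--\ref{s:conv}, Assumptions \ref{a:net}--\ref{a:prior} hold and $\alpha^{(t)}\equiv\alpha\in(0,1]$.

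\subsection{Evidence and Noise}\label{s:noise}
Let $\mathcal F_t$ be generated by the initial beliefs and the costs before round $t$. For $\theta\ne\theta^*$, which we often omit from the notation, define
\[\lambda_i^{(t)}=\log\frac{\mu_i^{(t)}(\theta^*)}{\mu_i^{(t)}(\theta)},\qquad z_i^{(t)}=\log\frac{f_i(y_i^{(t)}|x^{(t)},\theta^*)}{f_i(y_i^{(t)}|x^{(t)},\theta)},\qquad J_i^{(t)}=1\{\mathsf d_i(x^{(t)},\theta)\ge\kappa\}.\]
The belief update reads $\lambda^{(t+1)}=W(\lambda^{(t)}+\alpha z^{(t)})$. We collect initial pessimism and bad luck in a noise process $\xi$, given by
\[\xi_i^{(0)}=-\log\mu_i^{(0)}(\theta^*),\qquad \psi^{(t)}=\xi^{(t)}+\alpha(2\kappa J^{(t)}-z^{(t)}),\qquad \xi^{(t+1)}=W\psi^{(t)}.\]
With $\zeta_i=-\log\mu_i^{(0)}(\theta)\ge0$, induction gives
\begin{equation}\label{eq:dec}
\lambda^{(t)}+\xi^{(t)}=W^t\zeta+2\kappa\alpha\sum_{s<t}W^{t-s}J^{(s)}.
\end{equation}
The next lemma controls the noise however the strategies react to it. Its second part builds on the supermartingale of \cite[Lemma 2]{HLH}.

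\begin{lem}\label{l:noise}
Fix $\theta\neq\theta^*$.
\begin{enumerate}
\item[(a)] For every deterministic $h\in[0,1/2]^N$, we have $\E[\exp(h^\top\xi^{(t)})|\mathcal F_0]\le\exp((W^th)^\top\xi^{(0)})$.
\item[(b)] With probability at least $1-e^{-N}$, we have $\limsup_t\max_i\xi_i^{(t)}\le2\log Q+2$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\E[\exp(\kappa J_i^{(t)}-z_i^{(t)}/2)|\mathcal F_t]=\exp(\kappa J_i^{(t)}-\mathsf d_i(x^{(t)},\theta))\le1$. Jensen's inequality with the exponents $2\alpha h_i\le1$ and conditional independence yield
\begin{equation}\label{eq:step}
\E[\exp(h^\top\psi^{(t)})|\mathcal F_t]\le\exp(h^\top\xi^{(t)}),\qquad h\in[0,1/2]^N.
\end{equation}
Since $h^\top\xi^{(t+1)}=(Wh)^\top\psi^{(t)}$ and $Wh\in[0,1/2]^N$, iteration proves (a).

Taking $h=\one/2$ shows that $\exp(\one^\top\xi^{(t)}/2)$ is a supermartingale with initial mean $Q^N$. By the maximal inequality, with probability at least $1-e^{-N}$,
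\begin{equation}\label{eq:avg}
\min_i\psi_i^{(t)}\le\tfrac1N\one^\top\psi^{(t)}=\tfrac1N\one^\top\xi^{(t+1)}\le2\log Q+2\qquad\text{for all }t.
\end{equation}
Put $v^{(t)}=\exp(\psi^{(t)}/4)$. Convexity gives $\exp(\xi^{(t+1)}/4)\le Wv^{(t)}$. By \eqref{eq:step}, $\E\|v^{(t+1)}\|^2\le\E\|Wv^{(t)}\|^2$ and $\E\|v^{(0)}\|^2\le NQ$. Hence
\[\sum_t\E\big[\|v^{(t)}\|^2-\|Wv^{(t)}\|^2\big]\le NQ.\]
The quadratic form $\|v\|^2-\|Wv\|^2$ is nonnegative and vanishes only on multiples of $\one$. Thus $\max_iv_i^{(t)}-\min_iv_i^{(t)}\to0$ almost surely. Together with \eqref{eq:avg} and $\max_i\xi_i^{(t+1)}\le\max_i\psi_i^{(t)}$, this proves (b).
\end{proof}

Let $\bar\rho=1-\alpha(1-\rho)$. Choose constants $n_0\ge1$ and $K_0>0$ such that
\[\bar\rho^{\,n_0}\max_i\operatorname{diam}\mathcal X_i\le\varepsilon/2,\qquad \omega(Me^{-K_0})\le(1-\rho)\varepsilon/2,\]
and set $R=n_0+r+1$. Call agent $i$ \emph{confident} at time $t\ge2R$ if
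\[\lambda_j^{(s)}(\theta)\ge K_0\qquad\text{for all } j\in B(i,R),\ s\in[t-R,t],\ \theta\ne\theta^*.\]
Let $\mathcal C_t$ be the set of confident agents, with $\mathcal C_t=\emptyset$ for $t<2R$.

\begin{lem}\label{l:local}
For all $t\ge0$ and $\theta\ne\theta^*$, we have $W^RJ^{(t)}\ge\uw^R\one_{\mathcal C_t}$.
\end{lem}
\begin{proof}
Let $i\in\mathcal C_t$. For $0\le n\le n_0$, put $e_n=\max_{j\in B(i,R-n)}\|x_j^{(t-n_0+n)}-x_j^*\|$. All beliefs involved satisfy $1-\mu(\theta^*)\le Me^{-K_0}$. Assumption \ref{a:br} therefore gives $e_{n+1}\le\bar\rho e_n+(1-\bar\rho)\varepsilon/2$, so $e_{n_0}\le\varepsilon$. By Assumption \ref{a:id}, $J_j^{(t)}=1$ for some $j\in B(i,r)$. Now apply \eqref{eq:ball}.
\end{proof}

\begin{lem}\label{l:enough}
There is a constant $C_0$ such that the following holds outside an event of probability at most $Me^{-N}$. If $\sum_t|\mathcal C_t|\ge C_0N$, then learning succeeds and
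\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac1t\log\frac{\mu_i^{(t)}(\theta^*)}{\mu_i^{(t)}(\theta)}\ge2\kappa\alpha\uw^R\qquad\text{for all } i\text{ and }\theta\ne\theta^*.
\end{equation}
\end{lem}
\begin{proof}
Work on the event of Lemma \ref{l:noise}(b) for every $\theta\ne\theta^*$. By Lemma \ref{l:local}, $\one^\top J^{(s)}\ge\uw^R|\mathcal C_s|$. The terms on the right of \eqref{eq:dec} are nonnegative and $W^t\to\one\one^\top/N$, so
\[\liminf_t\lambda_i^{(t)}\ge2\kappa\alpha\uw^RC_0-2\log Q-2.\]
Choose $C_0$ so that this exceeds $K_0$. Then $\mathcal C_s=\mathcal N$ for all large $s$. For these $s$ and $t\ge s+R$, Lemma \ref{l:local} gives $W^{t-s}J^{(s)}\ge\uw^R\one$, and \eqref{eq:rate} follows from \eqref{eq:dec}. Finally, $e_t=\max_i\|x_i^{(t)}-x_i^*\|$ satisfies $e_{t+1}\le\bar\rho e_t+o(1)$, so $e_t\to0$.
\end{proof}

\subsection{Self-Sustaining Groups}
A group that is to remain confident must retain most of the evidence it generates. It must also be well connected internally, so that a part which loses confidence is restored by the rest. We now extract many such groups from a single return probability. Step 1 below is a form of the small-set argument of Arora, Barak and Steurer \cite{ABS}. Step 2 uses the familiar device of passing to an extremal subset to gain expansion, as in \cite{KS}. Throughout, $\eta=1/300$.

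\begin{lem}\label{l:islands}
Suppose that $p(\tau)\ge e^{-\ell}$, where $\ell\ge1$, and that $T:=\lfloor\eta^2\tau/(24\ell)\rfloor\ge1$. Then there are $n\ge Ne^{-8\ell}$ disjoint nonempty sets of a common size $a\le8e^\ell$, called \emph{islands}, such that each island $A$ satisfies:
\begin{enumerate}
\item[(a)] $[S,A]_k\ge|S|-a/25$ for all $S\subset A$ and $0\le k\le2T$;
\item[(b)] $\sum_{k=1}^T[S,A\setminus S]_k\ge\eta T(1+a/\ell)/32$ for all $S\subset A$ with $a/12\le|S|\le11a/12$;
\item[(c)] $W^k(i,i)\ge1/(25a)$ for all $i\in A$ and $0\le k\le T/5$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $P=\frac1T\sum_{k=1}^TW^k$, $\partial(S)=\one_S^\top(I-P)\one_S$ and $V=8e^\ell$. Let $U$ be any set with $|U|\le Ne^{-\ell}/2$. We find a set with properties (a)--(c) that avoids $U$.

\noindent{\bf Step 1}: A small set with little leakage.
Let $W_U$ be $W$ with the rows and columns in $U$ set to zero. Eigenvalue interlacing gives $\tr W_U^\tau\ge\tr W^\tau-|U|\ge Ne^{-\ell}/2$. So for some $i\notin U$, the nonincreasing sequence $d_k=W_U^k(i,i)$ has $d_0=1$ and $d_\tau\ge e^{-\ell}/2\ge e^{-2\ell}$. As $\lfloor\tau/2\rfloor\ge\tau/3$, some $m<\lfloor\tau/2\rfloor$ satisfies $d_{2m+2}\ge(1-6\ell/\tau)d_{2m}$. The vector $\varphi=W_U^m\one_{\{i\}}$ is nonnegative, vanishes on $U$, and satisfies
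\[\|\varphi\|_1\le1,\qquad\|\varphi\|^2=d_{2m}\ge e^{-\ell}/2,\qquad\varphi^\top(I-W)\varphi=d_{2m}-d_{2m+1}\le\frac{6\ell}{\tau}\|\varphi\|^2.\]
Let $v=(\varphi-\|\varphi\|^2/4)_+$. Its support has at most $4/\|\varphi\|^2\le V$ elements, and $\|v\|^2\ge\|\varphi\|^2-\|\varphi\|^2\|\varphi\|_1/2\ge\|\varphi\|^2/2$. Truncation does not increase a Dirichlet form, and $I-P\preceq T(I-W)$. Hence $v^\top(I-P)v\le(12T\ell/\tau)\|v\|^2$. By the Cauchy--Schwarz inequality,
\[\int_0^\infty\partial(\{v^2>s\})\,ds=\sum_{j<l}P(j,l)|v_j^2-v_l^2|\le\sqrt{2\|v\|^2\,v^\top(I-P)v}\le\eta\|v\|^2=\eta\int_0^\infty|\{v^2>s\}|\,ds.\]
Thus some nonempty level set $A_0$ has $\partial(A_0)\le\eta|A_0|$. It avoids $U$ and has at most $V$ elements.

\noindent{\bf Step 2}: A minimal subset.
For $1\le m\le V$, let
\[F(m)=\eta\Big(1+m+\frac{m\log(V/m)}{\log V}\Big).\]
Then $\eta m\le F(m)\le3\eta m$, and $F(m)-F(m-1)\le2\eta$ for $m\ge2$. Let $A$ be an inclusion-minimal nonempty subset of $A_0$ with $\partial(A)\le F(|A|)$, and put $a=|A|$.

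The sequence $\beta_k=\one_A^\top(I-W^k)\one_A$ is nondecreasing and concave, with $\beta_0=0$. Its average over $1\le k\le T$ is $\partial(A)$. For $k\le2T$, it follows that
\[|S|-[S,A]_k\le\beta_k\le2\beta_T\le4\partial(A)\le12\eta a=a/25.\]
This is (a).

Let $S$ be as in (b), and let $\mathsf H$ be the binary entropy in natural units. By minimality,
\[2\one_S^\top P\one_{A\setminus S}=\partial(S)+\partial(A\setminus S)-\partial(A)\ge F(|S|)+F(a-|S|)-F(a)=\eta\Big(1+\frac{a\,\mathsf H(|S|/a)}{\log V}\Big).\]
Since $\mathsf H(1/12)\ge1/4$ and $\log V\le4\ell$, we obtain (b).

Let $i\in A$. If $a\ge2$, minimality gives
\[P(i,A\setminus\{i\})-P(i,\mathcal N\setminus A)=\partial(A\setminus\{i\})-\partial(A)\ge-2\eta.\]
If $a=1$, then $P(i,A)\ge1-3\eta$. In both cases $P(i,A)>2/5$, so $W^k(i,A)\ge1/5$ for some $k\in[T/5,T]$. As $W^k$ is positive semidefinite, $1/25\le W^k(i,i)[A,A]_k\le aW^k(i,i)$. Property (c) follows because $W^k(i,i)$ is nonincreasing in $k$.

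\noindent{\bf Step 3}: Many sets.
Start with $U=\emptyset$ and add the sets found in this way until $|U|>Ne^{-\ell}/2$. Each has at most $V$ elements, so at least $Ne^{-\ell}/(2V^2)\ge Ne^{-8\ell}$ of them have the same size.
\end{proof}

The next lemma is deterministic. In its application, $E_t$ is the confident part of an island, and $X_t$ is the evidence that reaches the remaining part $D_t$. The lemma says that the island can die out only if, at some time, its unconfident members are receiving a large amount of evidence.

\begin{lem}\label{l:barrier}
Let $A$ be an island, and let $q\ge0$ be an integer with $T\ge20(q+1)$. Let $A=D_t\cup E_t$ be a partition for each $t\ge t_0$, and put
\[t_1=t_0+T+q,\qquad X_t=\sum_{k=1}^T[D_t,E_{t-k-q}]_k.\]
Suppose that $|D_t|\le a/2$ for $t_0\le t\le t_1$, and that $X_t<\eta T(1+a/\ell)/64$ for $t_1<t\le t^*$. Then for every $t\in[t_1,t^*]$, some $s\in(t-T-q,t]$ has $E_s\ne\emptyset$.
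\end{lem}
\begin{proof}
Define
\[\Phi_t=\sum_{k=1}^T\sum_{m=0}^{k+q-1}[D_{t-m},A]_k,\qquad Z=\sum_{k=1}^T(k+q)\ge T^2/2.\]
If $E_s=\emptyset$ for all $s\in(t-T-q,t]$, then $\Phi_t\ge24Za/25$ by Lemma \ref{l:islands}(a). It therefore suffices to show that $\Phi_t\le Za/2$ on $[t_1,t^*]$. This holds at $t_1$. Suppose that it first fails at $t$. With $Y_t=\sum_{k=1}^T[E_t,D_{t-k-q}]_k$, we have
\begin{equation}\label{eq:XY}
0<\Phi_t-\Phi_{t-1}=\sum_{k=1}^T\big([D_t,A]_k-[D_{t-k-q},A]_k\big)=X_t-Y_t.
\end{equation}
Let $\delta=\frac1{Ta}\sum_{k=1}^T|D_{t-k-q}|$. Using $|S|-a/25\le[S,A]_k\le|S|$, we get
\[\frac{Za}2<\Phi_t\le Ta(q+1+T\delta),\qquad\frac{Za}2\ge\Phi_{t-1}\ge\frac{24}{25}Za-Ta\big(q+T(1-\delta)\big).\]
These inequalities imply $1/6\le\delta\le5/6$. We claim that
\begin{equation}\label{eq:sum}
X_t+Y_t\ge\eta T(1+a/\ell)/32.
\end{equation}
If $|D_t|<a/12$, then $[E_t,D_s]_k=[A,D_s]_k-[D_t,D_s]_k\ge|D_s|-a/25-a/12$, so $Y_t\ge Ta/24$. If $|E_t|<a/12$, the same argument gives $X_t\ge Ta/24$. Either bound implies \eqref{eq:sum}, because $2a\ge1+a/\ell$. In the remaining case, use the identity
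\[[D_t,E_s]_k+[E_t,D_s]_k=[D_t,E_t]_k+[D_s,E_s]_k+(\one_{D_t}-\one_{D_s})^\top W^k(\one_{D_t}-\one_{D_s}).\]
The last two terms are nonnegative. Taking $s=t-k-q$, summing over $k$ and applying Lemma \ref{l:islands}(b) proves \eqref{eq:sum}. Now \eqref{eq:XY} and \eqref{eq:sum} contradict the hypothesis on $X_t$.
\end{proof}

An agent that receives much evidence can lack confidence only if the noise near it is large. To quantify this, put $\Lambda=\uw^{-R}$, $C_1=\log((1+\Lambda)Q)$, $\chi_s=\log(4e^2M(s+2)^2)$, and
\[\Xi_s(S,\theta)=\sum_{i\in S}\max_{j\in B(i,R)}\big(\xi_j^{(s)}(\theta)\big)_+.\]
An island $A$ is \emph{noisy at $(s,\theta)$} if $\Xi_s(A,\theta)>2\Lambda(C_1a+\chi_s)$. It is \emph{seeded} if $\mu_i^{(0)}(\theta^*)\ge1-e^{-H}$ for all $i\in A$, where $H$ is the constant in the next lemma.

\begin{lem}\label{l:life}
There are constants $H,c_1,\Gamma_0>0$ with the following property. Let $T\ge\Gamma_0\ell$ and
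\[t^*=\lfloor\exp(c_1T(1+a/\ell))\rfloor.\]
If an island $A$ is seeded and is not noisy at any $(s,\theta)$ with $s\le t^*$, then $\sum_t|\mathcal C_t\cap A|\ge t^*/(4T)$.
\end{lem}
\begin{proof}
We apply Lemma \ref{l:barrier} with $E_t=\mathcal C_t\cap A$, $t_0=2R$ and $q=3R$. Since $E_t=\emptyset$ for $t<2R$, the quantity $X_t$ is defined for every $t\ge2R$.

\noindent{\bf Step 1}: Evidence is bounded by noise.
Let $2R\le t\le t^*$ and $i\in D_t$. Then $\lambda_j^{(s)}(\theta)<K_0$ for some $j\in B(i,R)$, $s\in[t-R,t]$ and $\theta\ne\theta^*$. Put $m=s-t+2R\in[R,2R]$, so that $W^m(j,i)\ge\uw^{2R}$ by \eqref{eq:ball}. As $A$ is seeded, $\zeta\ge H\one_A$, and therefore
\[(W^s\zeta)_j\ge\uw^{2R}H\,W^{t-2R}(i,A).\]
For $k\ge1$ and $s'=t-k-3R\ge0$, Lemma \ref{l:local} gives
\[(W^{s-s'}J^{(s')})_j=(W^mW^kW^RJ^{(s')})_j\ge\uw^{3R}\,W^k(i,E_{s'}).\]
Insert both bounds into \eqref{eq:dec} and sum over $i\in D_t$. The result is
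\[\uw^{2R}H[D_t,A]_{t-2R}+2\kappa\alpha\uw^{3R}X_t\le K_0a+\sum_{s=t-R}^t\sum_{\theta\ne\theta^*}\Xi_s(A,\theta).\]
Since $A$ is not noisy, there is a constant $C_2$, independent of $H$, such that
\begin{equation}\label{eq:key}
H[D_t,A]_{t-2R}+X_t\le C_2(a+\log t),\qquad2R\le t\le t^*.
\end{equation}
Set $H=4(C_2+125C_2^2+R+1)$ and $c_1=\eta/(128C_2)$. Take $\Gamma_0\ge1/c_1$ so large that $T\ge\Gamma_0$ implies $T\ge20(q+1)$ and $\lfloor e^{c_1T}\rfloor\ge4T$. Then $t_1=T+5R\le2T\le t^*/2$.

\noindent{\bf Step 2}: The initial period.
Suppose that $|D_t|>a/2$ for some $t\in[t_0,t_1]$, and take the first such $t$. Lemma \ref{l:islands}(a) gives $[D_t,A]_{t-2R}\ge a/4$. If $1\le k\le(t-5R)/5$, then $k\le T/5$ and $|E_{t-k-q}|\ge a/2$. So $D_t$ meets $E_{t-k-q}$, and Lemma \ref{l:islands}(c) gives $[D_t,E_{t-k-q}]_k\ge1/(25a)$. By \eqref{eq:key},
\[\frac{Ha}4+\frac{t-5R-5}{125a}\le C_2a+2C_2\sqrt t\le C_2a+125C_2^2a+\frac t{125a}.\]
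This contradicts the choice of $H$.

\noindent{\bf Step 3}: The remaining time.
For $t_1<t\le t^*$, inequality \eqref{eq:key} and the choices of $c_1$ and $\Gamma_0$ give
\[X_t\le C_2a+C_2\log t^*\le\frac{\eta Ta}{128\ell}+\frac{\eta T(1+a/\ell)}{128}<\frac{\eta T(1+a/\ell)}{64}.\]
By Lemma \ref{l:barrier}, $E_s\ne\emptyset$ for at least $(t^*-t_1)/(T+q)\ge t^*/(4T)$ values of $s$.
\end{proof}

\subsection{Convergence to the True Nash Equilibrium}\label{s:conv}
An island is seeded with probability $e^{-O(a)}$, and it then lives for a time of order at least $e^{c_1aT/\ell}$. The lifetime dominates once $T/\ell$, which is of order $\tau/\ell^2$, is large. This explains the square root in our main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:net}--\ref{a:prior} hold and $\alpha^{(t)}\equiv\alpha\in(0,1]$. There is a constant $c_*>0$ with the following property. If
\begin{equation}\label{eq:cond}
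\frac1N\tr W^\tau\ge\exp(1-c_*\sqrt\tau)\qquad\text{for some integer }\tau\ge1,
\end{equation}
then, with probability at least $1-C_\tau e^{-c_\tau N}$, the profile $x^{(t)}$ converges to $x^*$ and all beliefs concentrate on $\theta^*$ at the exponential rate \eqref{eq:rate}. Here $C_\tau,c_\tau>0$ depend only on $\tau$ and the constants of the model.
\end{thm}
\begin{proof}
Let $\pi_H=\PP(\mu_i^{(0)}(\theta^*)\ge1-e^{-H})>0$. Choose a constant $\Gamma\ge\Gamma_0$ such that
\[c_1\Gamma\ge\max\{16,\log(1/\pi_H)\},\qquad e^{c_1T/2}\ge32C_0T\quad\text{for all }T\ge\Gamma.\]
Define $c_*$ by $\eta^2/(24c_*^2)=\Gamma+1$, and put $\ell=c_*\sqrt\tau$. As $p(\tau)\le1$, condition \eqref{eq:cond} forces $\ell\ge1$. Lemma \ref{l:islands} applies with $T=\lfloor(\Gamma+1)\ell\rfloor\ge\Gamma\ell$.

The $n$ islands are seeded independently, each with probability $\varpi=\pi_H^a$. By the Chernoff bound, at least $n\varpi/2$ of them are seeded, except with probability $e^{-n\varpi/8}$.

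We next bound the number of seeded islands that are noisy. Fix $(s,\theta)$, and let $S$ be a union of $m$ islands. Choosing for each $i\in S$ either one element of $B(i,R)$ or nothing, we obtain
\[\exp\big(\Xi_s(S,\theta)/(2\Lambda)\big)\le\sum_h\exp(h^\top\xi^{(s)}),\]
where $2\Lambda h_j$ is the number of times $j$ is chosen. By \eqref{eq:ball}, the sum has at most $(1+\Lambda)^{|S|}$ terms, each with $h\in[0,1/2]^N$ and $\|h\|_1\le|S|/2$. Condition on these $m$ islands being seeded. The variables $\xi_i^{(0)}$ remain independent and become stochastically smaller. By Lemma \ref{l:noise}(a) and Jensen's inequality, each term has conditional mean at most $Q^{2\|W^sh\|_1}\le Q^{|S|}$. The sum thus has conditional mean at most $e^{C_1ma}$, and Markov's inequality yields
\[\PP\big(\text{these $m$ islands are all seeded and noisy at }(s,\theta)\big)\le(\varpi e^{-\chi_s})^m.\]
Let $m_s=\lceil e^2n\varpi e^{-\chi_s}\rceil$. Since $\binom nm\le(en/m)^m$, the probability that at least $m_s$ islands are seeded and noisy at $(s,\theta)$ is at most $e^{-m_s}$. Moreover,
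\[M\sum_{s\ge0}(m_s-1)\le\frac{n\varpi}4\sum_{s\ge0}(s+2)^{-2}\le\frac{n\varpi}4.\]
Hence at least $n\varpi/4$ islands satisfy the hypotheses of Lemma \ref{l:life}, except with probability
\begin{equation}\label{eq:prob}
e^{-n\varpi/8}+M(t^*+1)\exp(-n\varpi e^{-\chi_{t^*}}).
\end{equation}
When this happens, the choice of $\Gamma$ gives
\[\sum_t|\mathcal C_t|\ge\frac{n\varpi t^*}{16T}\ge\frac N{32T}\,e^{c_1T-8\ell}\big(\pi_He^{c_1T/\ell}\big)^a\ge\frac{Ne^{c_1T/2}}{32T}\ge C_0N,\]
and Lemma \ref{l:enough} applies. The quantities $a$, $t^*$, $1/\varpi$ and $N/n$ are bounded in terms of $\tau$ and the constants. So the sum of \eqref{eq:prob} and $Me^{-N}$ is at most $C_\tau e^{-c_\tau N}$.
\end{proof}

The hypothesis is easy to verify, and in the following cases it holds for every choice of weights that satisfies Assumption \ref{a:net}.

\begin{cor}\label{cor}
With a constant step size, a sequence of networks supports learning in each of these cases:
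\begin{enumerate}
\item[(i)] the communication graphs are planar, or exclude some fixed minor;
\item[(ii)] their balls of radius $t\ge1$ have at most $Ct^d$ nodes, for fixed $C$ and $d$;
\item[(iii)] there is $C$ such that, for every $m$ and all large $N$, they contain at least $Ne^{-Cm}$ disjoint paths of $m$ nodes of degree two.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{thm:main}, it suffices to show that $p_\infty(t)\ge e^{-o(\sqrt t)}$. We use the bound $\tr W^t\ge\sum_vv^\top W^tv$, valid for any orthonormal family of vectors $v$.

(i) By repeated use of the separator theorem \cite{AST}, there is $C\ge1$ such that, for every $m$, deleting at most $CN/\sqrt m$ nodes leaves components of size at most $m$. Partition $\mathcal N$ into these components and the deleted singletons. The parts $S$ satisfy $\sum_S\one_S^\top(I-W)\one_S\le2CN/\sqrt m$. Since $I-W^t\preceq t(I-W)$, we get $p(t)\ge(1-2Ct/\sqrt m)/m$. Take $m=\lceil16C^2t^2\rceil$.

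(ii) We have $W^t(i,i)\ge W^{2t}(i,i)=\sum_jW^t(i,j)^2\ge1/(Ct^d)$.

(iii) A normalized tent function $v$ on such a path has $v^\top Wv\ge1-O(m^{-2})$, and $v^\top W^tv\ge(v^\top Wv)^t$ by Jensen's inequality. Taking $m=\lceil t^{1/3}\rceil$ gives $p_\infty(t)\ge e^{-O(t^{1/3})}$.
\end{proof}
Case (iii) covers the small-world network obtained by adding $O(N)$ independent uniformly random shortcuts to a ring.

\subsection{Failure of Learning and Sharpness of the Threshold}
All our negative results use one family of games $G(K,\beta)$, with $K>0$ and $0<\beta\le1/2$. Let
\[\mathcal X_i=[0,1],\qquad\Theta=\{1,-e^K\},\qquad\theta^*=1,\qquad u_i(x,\theta)=\tfrac12x_i^2-\theta x_i,\]
and let $\nu$ be uniform. The realized cost is $y_i=\frac12x_i^2-x_i+\beta^{-1}(1+e^K)\varsigma_i$. The sign $\varsigma_i=\pm1$ is fair under $\theta^*$ and has probabilities $(1\pm\beta x_i)/2$ under the other parameter, so $y_i$ has mean $u_i(x,\theta)$ in both cases.

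Here $x^*=\one$. Assumptions \ref{a:br}--\ref{a:prior} hold on every network, with $\rho=r=0$ and constants depending only on $K$ and $\beta$. The parameter is identifiable at every profile except $x=0$. The initial log-ratios are standard logistic variables, so $\E(\lambda_i^{(0)})^2=\pi^2/3$ and $\E\log(1+e^{\lambda_i^{(0)}})=1$. Since $z_i=-\log(1+\beta x_i\varsigma_i)$, we have, given $x$,
\begin{equation}\label{eq:z}
|z_i|\le2\beta x_i\le x_i,\qquad0\le\E z_i\le\beta^2x_i^2,\qquad\E e^{-2z_i}=1+\beta^2x_i^2.
\end{equation}
The best response of agent $i$ is zero when $\lambda_i\le K$. Summing the strategy update therefore gives
\begin{equation}\label{eq:tel}
\sum_{s=0}^t\alpha^{(s)}x_i^{(s)}\le1+\sum_{s=1}^t\alpha^{(s-1)}1\{\lambda_i^{(s)}>K\}.
\end{equation}

\begin{thm}\label{thm:gap}
Let $\gamma\in(0,1]$ and $K=4+3/\gamma$. On every network whose second largest eigenvalue is at most $1-\gamma$, and for every step-size sequence, Algorithm \ref{alg} in the game $G(K,1/2)$ satisfies $x^{(t)}\to0\ne x^*$ with probability $1-O(1/N)$.
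\end{thm}
\begin{proof}
By Chebyshev's inequality, $\|\lambda^{(0)}\|^2\le4N$ with probability $1-O(1/N)$. Work on this event. Let $\bar\lambda^{(t)}$ be the average entry of $\lambda^{(t)}$, and put
\[v^{(t)}=\lambda^{(t)}-\bar\lambda^{(t)}\one,\qquad S_t=\sum_{s<t}\alpha^{(s)}\|x^{(s)}\|_1.\]
By \eqref{eq:z}, $\bar\lambda^{(t)}\le2+S_t/N$ and $\|v^{(s+1)}\|\le(1-\gamma)\|v^{(s)}\|+\alpha^{(s)}\|x^{(s)}\|$. Convexity gives $\|v^{(s+1)}\|^2\le(1-\gamma)\|v^{(s)}\|^2+\alpha^{(s)}\|x^{(s)}\|_1/\gamma$, and hence
\[\sum_{s=1}^t\|v^{(s)}\|^2\le(4N+S_t)/\gamma^2.\]
If $S_t\le2N$, then $\bar\lambda^{(s)}\le4$ for $s\le t$, and \eqref{eq:tel} yields
\[S_{t+1}\le N+\frac1{(K-4)^2}\sum_{s=1}^t\|v^{(s)}\|^2\le N+\frac{6N}9\le2N.\]
By induction, $S_t\le2N$ for all $t$. Thus $v^{(t)}\to0$ and $\bar\lambda^{(t)}\le4<K$, so all best responses are eventually zero. Since $\sum_t\alpha^{(t)}=\infty$, we conclude that $x^{(t)}\to0$.
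\end{proof}

Theorem \ref{thm:gap} applies to the lazy random walk on the complete graph and on bounded-degree expanders. By Corollary \ref{cor}, the same game is solved on a large ring. Adding links can therefore move the probability of learning from nearly one to nearly zero. We next show that failure occurs all the way up to the threshold of Theorem \ref{thm:main}.

\begin{thm}\label{thm:fail}
In each of the following cases there is a sequence of networks with the stated return probabilities and with this property: for every $\delta>0$ there is a game $G(K,\beta)$ in which learning succeeds with probability at most $\delta$, for every $N$.
\begin{enumerate}
\item[(i)] The step size is constant, $c>0$ is arbitrary, and $p_\infty(t)\ge e^{-c\sqrt t}$ for all $t\ge1$.
\item[(ii)] The step sizes are square-summable, and $p_\infty(t)\ge1/(2t^2)$ for all $t\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
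{\bf Step 1}: The networks.
For $q_1,\dots,q_N\in(0,1/2]$, let
\[w_{ij}=(1-q_i)1\{i=j\}+\frac{q_iq_j}{\sum_lq_l}.\]
This matrix satisfies Assumption \ref{a:net}, and $W^t(i,i)\ge(1-q_i)^t\ge e^{-2tq_i}$.

In case (i), take $1/q_i=2+9c^{-2}\log(N/i)$ and $\beta=\min\{1/2,c^2/72\}$. The agents $i\le Ne^{-c\sqrt t/3}$ have $q_i\le c/(3\sqrt t)$, which gives the bound on $p_\infty$. Also $e^{4\beta/q_i}\le e^4\sqrt{N/i}$, so the averages of $e^{4\beta/q_i}$ and of $1/q_i$ over $i$ are bounded uniformly in $N$.

In case (ii), take $q_i=\frac12\sqrt{i/N}$ and $\beta=1/2$. The agents $i\le N/t^2$ have $(1-q_i)^t\ge1/2$, and the average of $1/q_i$ is at most $4$.

In both cases, $\frac1N\sum_iq_i\ge\underline q$ for some $\underline q>0$ independent of $N$.

\noindent{\bf Step 2}: Reduction to a bound on total activity.
Put $\phi^{(t)}=\lambda^{(t)}+\alpha^{(t)}z^{(t)}$ and $\Psi_t=\frac1N\sum_i\log(1+e^{\phi_i^{(t)}})$. Define $\Psi_{-1}$ in the same way from $\lambda^{(0)}$, so that $\E\Psi_{-1}=1$. The function $\log(1+e^s)$ is convex, with first derivative in $[0,1]$ and second derivative at most $1/4$. By \eqref{eq:z} and double stochasticity,
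\[\E[\Psi_t|\mathcal F_t]\le\Psi_{t-1}+\alpha^{(t)}\|x^{(t)}\|^2/N.\]
Fix $L>0$ and let $\sigma=\inf\{t\ge0:\Psi_t>L\}$. As $\{t\le\sigma\}\in\mathcal F_t$, summation gives
\[L\,\PP(\sigma<\infty)\le1+\frac1N\sum_i\Sigma_i,\qquad\Sigma_i:=\E\sum_{t\le\sigma}\alpha^{(t)}(x_i^{(t)})^2.\]
On $\{\sigma=\infty\}$ we have $\frac1N\one^\top\lambda^{(t+1)}\le\Psi_t\le L$ for all $t$, so learning fails. Set $L'=L/(2\underline q)$ and $K=L'+2$. It remains to bound the average of the $\Sigma_i$ independently of $N$ and $L$, since we may then take $L$ large.

For $t<\sigma$, the weighted mean $\sum_jq_j\phi_j^{(t)}/\sum_jq_j$ is at most $L'$. Fix $i$ and put $h_t=(\lambda_i^{(t)}-L')_+$. Then $\E h_0\le1$ and
\begin{equation}\label{eq:h}
h_{t+1}\le(1-q_i)(\phi_i^{(t)}-L')_+\le(1-q_i)\big(h_t+2\beta\alpha^{(t)}x_i^{(t)}\big),\qquad t<\sigma.
\end{equation}

\noindent{\bf Step 3}: Case (ii).
Let $\bar\alpha=(\sum_t(\alpha^{(t)})^2)^{1/2}$. By \eqref{eq:h} and the triangle inequality, $(\sum_{t\le\sigma}h_t^2)^{1/2}\le(h_0+\bar\alpha)/q_i$. Since $1\{\lambda_i^{(t)}>K\}\le h_t$, inequality \eqref{eq:tel} and the Cauchy--Schwarz inequality give $\Sigma_i\le1+\bar\alpha(1+\bar\alpha)/q_i$. The average is bounded by Step 1.

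\noindent{\bf Step 4}: Case (i).
Let $\sigma_i$ be the first time at which $h_t\le1$. By induction and \eqref{eq:h}, for $\sigma_i\le t\le\sigma$ we have
\[x_i^{(t)}\le(1-\alpha)^{t-\sigma_i},\qquad h_t\le1+\sum_{s=\sigma_i}^{t-1}\alpha x_i^{(s)}\le2,\]
because the best response is zero when $h_t\le2$. These times contribute at most $1$ to $\Sigma_i$.

For the remaining times, $t<\sigma_i$ and $t\le\sigma$, we have $\phi_i^{(t)}\ge L'$. Put
\[V_t=e^{-2h_t/\alpha},\qquad V_t'=e^{-2(\phi_i^{(t)}-L')/\alpha}\le1.\]
By \eqref{eq:z}, $\E[V_t'-V_t|\mathcal F_t]=\beta^2V_t(x_i^{(t)})^2$. By \eqref{eq:h}, $V_{t+1}\ge V_t'$ if $t<\sigma$, so the partial sums of $V_t'-V_t$ over these times are at most $1$. Hence
\[\E\sum_{t<\sigma_i,\ t\le\sigma}V_t(x_i^{(t)})^2\le\beta^{-2}.\]
Inequality \eqref{eq:h} also gives $h_t\le(1-q_i)^th_0+2\alpha\beta/q_i$. The first term exceeds $1$ for at most $h_0/q_i$ values of $t$, and at all other times $V_t\ge e^{-2/\alpha-4\beta/q_i}$. Altogether,
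\[\Sigma_i\le1+1/q_i+\beta^{-2}e^{2/\alpha+4\beta/q_i}.\]
The average is again bounded by Step 1.
\end{proof}

Combining the positive and negative results identifies the threshold.

\begin{thm}\label{thm:sharp}
Fix a constant step size $\alpha\in(0,1]$ and a function $g:\mathbb N\to(0,1]$. The following are equivalent:
\begin{enumerate}
\item[(i)] every sequence of networks with $p_\infty(t)\ge g(t)$ for all large $t$ supports learning;
\item[(ii)] $\displaystyle\liminf_{t\to\infty}\frac{\log(1/g(t))}{\sqrt t}=0$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (ii). Whatever the constant $c_*$, there are arbitrarily large $\tau$ with $g(\tau)>\exp(1-c_*\sqrt\tau)$. For one such $\tau$, condition \eqref{eq:cond} holds for all large $N$, and Theorem \ref{thm:main} gives (i). If (ii) fails, then $g(t)\le e^{-c\sqrt t}$ for some $c>0$ and all large $t$. The networks of Theorem \ref{thm:fail}(i) then violate (i).
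\end{proof}

\begin{remark}
Theorem \ref{thm:sharp} determines which lower bounds on the return probability guarantee learning. It does not assert that every network below the threshold fails, and the networks that prove sharpness have unbounded degree. The constant $c_\tau$ given by our proof is very small, so Theorem \ref{thm:main} is a statement about large populations. The same decay $e^{-o(\sqrt t)}$ appears in the theorem of Peres and Zheng \cite{PZ} on the Liouville property of groups. Their argument also compares the escape time from a set with the logarithm of its size, but we do not use their result.
\end{remark}

\section{Conclusion}
We have shown that myopic agents who pool beliefs log-linearly can reach the true Nash equilibrium in the presence of self-confirming traps, provided that the parameter is identifiable at that equilibrium. Whether they do so depends on the network. Return probabilities of size $e^{-o(\sqrt t)}$ guarantee learning, no weaker lower bound does, and a uniform spectral gap rules out any such guarantee. It remains open whether the exponent $1/2$ is also optimal for bounded-degree networks with weights bounded below, and whether a similar threshold holds for games with long-range strategic interactions.

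\begin{thebibliography}{99}
\bibitem{FL} D. Fudenberg and D. K. Levine, ``Self-confirming equilibrium,'' \emph{Econometrica}, vol. 61, 1993.
\bibitem{KKY} T. Kaji, M. Kandori, and Y. Yamamoto, ``Persistent misperception with correctly specified models, Part I: General smooth policy,'' arXiv:2611.39026, 2026.
\bibitem{LJS} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{NOU} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{MTJ} P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol. 86, 2018.
\bibitem{HLH} S. Huang, J. Lei, and Y. Hong, ``Distributed non-Bayesian learning for games with incomplete information,'' arXiv:2303.07212, 2023.
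\bibitem{YLWH} Y. Yang, J. Lei, G. Wen, and Y. Hong, ``Distributed fractional Bayesian learning for adaptive optimization,'' arXiv:2404.11354, 2024.
\bibitem{WAO} M. Wu, S. Amin, and A. Ozdaglar, ``Convergence and stability of coupled belief--strategy learning dynamics in continuous games,'' arXiv:2206.05637, 2022.
\bibitem{SRJ} S. Shahrampour, A. Rakhlin, and A. Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{Z} K. J. S. Zollman, ``The communication structure of epistemic communities,'' \emph{Philosophy of Science}, vol. 74, 2007.
\bibitem{BM} S. Board and M. Meyer-ter-Vehn, ``Experimentation in networks,'' \emph{Amer. Econ. Rev.}, vol. 114, 2024.
\bibitem{BG} V. Bala and S. Goyal, ``Learning from neighbours,'' \emph{Rev. Econ. Stud.}, vol. 65, 1998.
\bibitem{E} G. Ellison, ``Learning, local interaction, and coordination,'' \emph{Econometrica}, vol. 61, 1993.
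\bibitem{MS} A. Montanari and A. Saberi, ``The spread of innovations in social networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, 2010.
\bibitem{Y} H. P. Young, ``The dynamics of social innovation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 108, 2011.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571, 2026.
\bibitem{ABS} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{KS} J. Koml\'os and E. Szemer\'edi, ``Topological cliques in graphs,'' \emph{Combin. Probab. Comput.}, vol. 3, 1994.
\bibitem{AST} N. Alon, P. Seymour, and R. Thomas, ``A separator theorem for nonplanar graphs,'' \emph{J. Amer. Math. Soc.}, vol. 3, 1990.
\bibitem{PZ} Y. Peres and T. Zheng, ``On groups, slow heat kernel decay yields Liouville property and sharp entropy bounds,'' arXiv:1609.05174, 2016.
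\end{thebibliography}
\end{document}
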